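# Interval Bids on Several Goods: Approximation Schemes with a Logarithmic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *interval bundle problem* (IBP), which extends interval subset sum to $d$ divisible goods. Each of $m$ bids names a bundle and a price, and is either rejected or executed at a scale chosen from an interval. Single-point intervals give the $d$-dimensional knapsack problem. There, for $d\ge2$, the exponent of $m$ in the best known approximation schemes grows linearly in $1/\varepsilon$. We show that any fixed amount of flexibility makes this growth logarithmic. Suppose that the ends of every interval differ by a factor of at least $1+\delta$, where $2\varepsilon\le\delta\le1$. Then a $(1+\varepsilon)$-approximation that violates no constraint can be computed in time $m^{O(K)}(L/\varepsilon)^{O(d)}$, where $L$ is the bit length of the numbers and $K=O(2^d d^9\delta^{-1}\log(1/\varepsilon))$.

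The result covers forward auctions with XOR bids and an upper limit on the number of winners, and procurement auctions with one bid per supplier. In both cases it also holds under uniform prices. The scheme for forward welfare yields a truthful mechanism. The form of $K$ is inherent: for $d\ge2$ and $\varepsilon\le(\delta/2^d)^2$, the forward problem reduces to $K$-SUM, and $k$-SUM reduces to it for some $k=\Omega(K/d^9)$.

## 1 Introduction

In the *interval bundle problem* there are $d$ goods. A bid consists of a bundle $u$, a value $v$, and an interval $[1,b]$. The auctioneer may reject the bid, or choose a level $x\in[1,b]$ and trade the bundle $xu$, which has value $xv$. A seller maximizes total value subject to the supply of each good. A buyer minimizes total cost subject to covering a demand. With one good and $v=u$, this is the interval subset sum problem (ISSP) of Kothari, Suri and Zhou [10].

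We call a bid *$\delta$-wide* if $b\ge1+\delta$. For fixed $d$ and $\delta>0$, we approximate IBP with $\delta$-wide bids in time $m^{O(\log(1/\varepsilon))}$, up to a polynomial factor in the bit length. The dependence on $1/\varepsilon$ is thus quasi-polynomial, whereas it is exponential in the known schemes for all-or-nothing bids on two or more goods. We also place the problem between two cases of $k$-SUM, which accounts for the dependence of the exponent on all three parameters.

### 1.1 Motivations

Interval bids express a unit price together with a minimum quantity. The example in [10] is Google's IPO, where a winning bid was to be filled to at least 80%. Such bids are $\frac14$-wide. Suppliers with minimum production runs give bids of the same kind.

Kothari, Suri and Zhou ask how general an auction can be while remaining tractable, and they regard the presence of several goods as the main obstacle. For one good, they show that intervals cost essentially nothing compared with point bids. For several goods, we find that intervals make clearing far easier.

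The reason is as follows. A winner whose level is well above its minimum can be scaled down slightly, and this pays for rounding its bundle. Only winners at or near the left end of their intervals, the *left anchors* of [10], must be treated exactly. Our main structural result is that some near-optimal solution has only logarithmically many of them, however large the numbers in the input are.

### 1.2 Related Work

Kothari, Suri and Zhou [10] give fully polynomial schemes for ISSP and for uniform-price clearing with one good. Diao, Liu and Dai [5] reduce the space for ISSP, and solve it exactly in polynomial time when all intervals are $1$-wide.

For $d$-dimensional knapsack, Frieze and Clarke [9] and Caprara et al. [3] guess the most valuable items and round a linear program, which gives an exponent of about $d/\varepsilon$. The best current exponent is $(d-1)/(2\varepsilon)+O(d)$, due to Bringmann, Kulik and Węgrzycki [2]. They also prove that, up to a fixed polynomial factor, the case $d=2$ is equivalent to $k$-SUM with $k=\lceil1/\varepsilon\rceil-1$. One direction is the reduction of Kulik and Shachnai [12]. We know of no earlier scheme for interval bids on several goods with exponent $o(1/\varepsilon)$.

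Dobzinski and Nisan [6] obtain a truthful scheme for one good by serving $O(1/\varepsilon)$ bidders exactly and the others on a grid. Krysta, Telelis and Ventre [11] give a truthful, fully polynomial scheme for multi-minded bidders and a fixed number of goods, but it exceeds the supplies by a factor $1+\varepsilon$. Our forward algorithm uses the guess-and-round framework of [6, 2]. What is new is the bound on the number of guesses.

That bound is similar in spirit to the logarithmic support bound of Eisenbrand and Shmonin [8], and its first step resembles the outlier removal of Dunagan and Vempala [7]. The bounds in those papers grow with the bit length of the input, which we cannot allow in an exponent.

Section 2 defines the problem and proves the structural results. Sections 3 and 4 give the schemes for forward and procurement auctions. Section 5 relates IBP to $k$-SUM, Section 6 treats uniform prices, and Section 7 lists open questions.

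## 2 Definitions and Preliminaries

Vectors are compared coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**Instance:** A vector $T\in\mathbb Z^d_{\ge0}$, and $m\ge2$ bids submitted by $n\le m$ bidders. A bid is a triple $(u_i,v_i,b_i)$ with $0\ne u_i\in\mathbb Z^d_{\ge0}$, $v_i\in\mathbb Z_{>0}$, and rational $b_i\ge1+\delta$. Every number has at most $L$ bits. A solution assigns a real *level* $x_i\in\{0\}\cup[1,b_i]$ to each bid. Bids with $x_i>0$ are *winners*.

**IBP (max):** Maximize $\sum x_iv_i$ subject to $\sum x_iu_i\le T$. Each bidder has at most one winning bid (XOR bids), and there are at most $k_{\max}$ winners, where $k_{\max}$ is part of the input.

**IBP (min):** Minimize $\sum x_iv_i$ subject to $\sum x_iu_i\ge T$. Each bidder submits one bid.

Throughout, $1/\delta$ and $1/\varepsilon$ are positive integers and $\varepsilon\le\delta/2$. For a sufficiently large absolute constant $c$, we put

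$$K=\lceil c\,2^d d^9\,\delta^{-1}\ln(1/\varepsilon)\rceil .$$

In the algorithms it suffices to achieve relative error $O(\varepsilon)$, since dividing $\varepsilon$ by a constant only changes $c$. We often use the following standard fact.

**Fact 1.** *If a polytope is cut out of a box by $f$ linear equations or inequalities, then each of its vertices has at most $f$ coordinates strictly between their bounds.*

### 2.1 An Exchange Lemma

In this subsection $I$ is any finite family of pairs $(u_i,v_i)\in\mathbb R^d_{\ge0}\times\mathbb R_{>0}$, with $v=(v_i)_{i\in I}$. The *surplus* of $i$ at prices $\lambda\in\mathbb R^d$ is

$$s_i(\lambda)=v_i-\langle\lambda,u_i\rangle .$$

We first delete a few members so that no remaining member has an outstanding positive surplus at any nonnegative prices. Large negative surpluses may remain. Allowing them is what makes the bound independent of the $u_i$.

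**Lemma 1.** *For $\eta>0$ and $0<\tau<1$, there is a set $S\subseteq I$ with*

$$|I\setminus S|\le 2^d(d+1)^2\tau^{-2}\ln(1+\|v\|^2/\eta^2)$$

*such that $s_i(\lambda)\le\tau\big(\eta^2+\sum_{k\in S}s_k(\lambda)^2\big)^{1/2}$ for all $i\in S$ and all $\lambda\ge0$.*

*Proof.* Let $\theta=\tau/(d+1)$. For the current set $S$, let $g(\lambda)$ be the vector with coordinates $\eta$ and $s_k(\lambda)$, $k\in S$. It is an affine function of $\lambda$. For each $J\subseteq\{1,\dots,d\}$, let $\lambda^J$ minimize $\|g(\lambda)\|$ over all $\lambda$ supported in $J$, with no sign constraints. Call the minimum $\rho_J$. Then $\eta^2\le\rho_J^2\le\eta^2+\|v\|^2$.

Start with $S=I$. While $s_i(\lambda^J)>\theta\rho_J$ for some $J$ and some $i\in S$, delete $i$ and recompute. A deletion increases none of the minima, and it multiplies this $\rho_J^2$ by at most $1-\theta^2$. So $\sum_J\ln\rho_J^2$ drops by at least $\theta^2$, which gives the stated bound on the number of deletions.

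For the final $S$, fix $i\in S$. We show by induction on $|J|$ that every $\lambda\ge0$ with support exactly $J$ satisfies

$$s_i(\lambda)\le(|J|+1)\,\theta\,\|g(\lambda)\| .$$

If $s_i(\lambda)\le s_i(\lambda^J)$, this follows from $s_i(\lambda^J)\le\theta\rho_J\le\theta\|g(\lambda)\|$. That case includes $J=\emptyset$.

Otherwise $\langle\lambda-\lambda^J,u_i\rangle<0$. Since $u_i\ge0$, some coordinate of $\lambda-\lambda^J$ is negative. Hence for some $t>0$ the vector $\lambda'=\lambda+t(\lambda-\lambda^J)$ is nonnegative and has smaller support. By minimality, $g(\lambda^J)$ is orthogonal to $g(\lambda)-g(\lambda^J)$. Thus $\|g(\lambda)-g(\lambda^J)\|\le\|g(\lambda)\|$, and so $\|g(\lambda')\|\le(1+t)\|g(\lambda)\|$. The induction hypothesis now gives

$$s_i(\lambda)=\frac{s_i(\lambda')+t\,s_i(\lambda^J)}{1+t}\le|J|\,\theta\,\|g(\lambda)\|+\theta\rho_J\le(|J|+1)\,\theta\,\|g(\lambda)\|.\qquad\square$$

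The next lemma says that a uniform fraction of some subfamily can be replaced by a proper subset of it, at levels close to 1. There is a small error in value, but no good is overused.

**Lemma 2 (Exchange).** *Let $0<\beta\le1$, $\frac12\le q\le1$ and $\eta>0$. Suppose that $|I|\ge c_0\,2^dd^8\beta^{-1}\ln(2+\|v\|/\eta)$, for a suitable absolute constant $c_0$. Then there are sets $\emptyset\ne R\subsetneq S\subseteq I$ and numbers $\theta_i\in[-\beta,\beta]$ such that*

$$\sum_{i\in R}(1+\theta_i)u_i\le q\sum_{i\in S}u_i,\qquad \sum_{i\in R}(1+\theta_i)v_i\ge q\sum_{i\in S}v_i-\eta. \tag{1}$$

*Proof.* Let $f=\binom{d+3}{2}$, and note that $f\ge2(d+1)$. Take $S$ from Lemma 1 with $\tau^2=\beta/(48f^3)$. For large $c_0$ we have $|S|>3f$.

Write $w_i=(u_i,v_i)$. Let $E\subseteq S$ index a basis of the span of $\{w_i:i\in S\}$ that has maximum volume (a barycentric spanner [1]). Then $1\le|E|\le d+1$. By Cramer's rule, each $w_i$ with $i\in S$ is a combination of this basis with coefficients in $[-1,1]$.

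There are $f$ monomials $\phi$ of degree at most two in $d+1$ variables. Consider the polytope of all $y\in[0,1]^{S\setminus E}$ with

$$\sum_{i\in S\setminus E}y_i\,\phi(w_i)=q\sum_{i\in S\setminus E}\phi(w_i)\quad\text{for every such }\phi. \tag{2}$$

It contains $(q,\dots,q)$. Take a vertex $y$, and let $R=\{i:y_i=1\}$ and $F=\{i:0<y_i<1\}$. Fact 1 gives $|F|\le f$. The constant monomial gives $|R|\ge q|S\setminus E|-f>0$. Also $R\ne S$, because $R$ avoids $E$.

Fix $\lambda\ge0$, write $s_i=s_i(\lambda)$, and put

$$M=\max_{i\in S}|s_i|,\qquad P=\max\{0,\max_{i\in S}s_i\},\qquad A=\sum_{i\in R}|s_i|,\qquad G=\frac M2+\beta A .$$

The surplus $s_i$ is linear in $w_i$, so $\sum_E|s_i|\ge M$. Hence $\sum_Es_i\le2(d+1)P-M$. By the linear equations in (2),

$$q\sum_Ss_i-\sum_Rs_i=q\sum_Es_i+\sum_Fy_is_i\le2fP-\frac M2. \tag{3}$$

By the quadratic equations in (2),

$$\sum_Ss_i^2=\sum_Es_i^2+\frac1q\sum_{R\cup F}y_is_i^2\le3fM^2+2AM\le\frac{12f}{\beta}G^2 .$$

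Lemma 1 therefore gives $2fP\le2f\tau\big(\eta+\sqrt{12f/\beta}\,G\big)\le\eta+G$. Substituting in (3), we obtain

$$\sum_Rs_i+\beta\sum_R|s_i|\ \ge\ q\sum_Ss_i-\eta\qquad\text{for all }\lambda\ge0. \tag{4}$$

Now maximize $\sum_R(1+\theta_i)v_i$ subject to $|\theta_i|\le\beta$ and the first inequality of (1). The Lagrangian dual of this linear program minimizes

$$\sum_Rs_i+\beta\sum_R|s_i|+q\sum_S\langle\lambda,u_i\rangle$$

over $\lambda\ge0$. By (4), this is always at least $q\sum_Sv_i-\eta$. By duality, the program is feasible and its optimum is at least that number. $\square$

### 2.2 A Canonical Near-Optimal Solution

Call a winner of IBP (max) *low* if its level is less than $1+\delta/3$.

**Lemma 3 (Canonical Solution).** *Every instance of IBP (max) has a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$ with at most $K$ low winners.*

*Proof.* We may assume that $\mathrm{OPT}>0$, and scale the values so that $\mathrm{OPT}=1$. Start from an optimal solution $x$. We will only drop or raise low winners, so the XOR constraints and the bound $k_{\max}$ are preserved. Since $(1+\delta/3)(1+\delta/2)\le1+\delta$, the level of a low winner may be multiplied by any factor in $[1,1+\delta/2]$.

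First consider the low winners with $x_iv_i\le\varepsilon/(3d)$. Multiply their levels by factors in $[0,1+\delta/2]$, chosen to maximize value without increasing the use of any good. By Fact 1, we may assume that at most $d$ factors lie strictly inside this range. Set those to zero, which loses at most $\varepsilon/2$. None of these bids is now a low winner, so fewer than $3d/\varepsilon$ low winners remain.

While there are more than $K$ low winners, apply Lemma 2 to their pairs $(x_iu_i,x_iv_i)$, with $\beta=\delta/5$, $q=1-\beta$ and $\eta=\varepsilon^2/(12d)$. Their value vector has norm at most 1, so the hypothesis holds. Drop the winners in $S\setminus R$, and multiply the level of each $i\in R$ by $(1+\theta_i)/q\in[1,1+\delta/2]$.

By (1), the solution stays feasible and loses at most $\eta/q\le2\eta$. Each round reduces the number of low winners. So all rounds together lose at most $(3d/\varepsilon)\cdot2\eta=\varepsilon/2$. $\square$

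## 3 An Approximation Scheme for IBP (max)

We optimize exactly over a set of allocations that does not depend on the bids. A bidder's value for a bundle $z$ is the largest $xv$ with $xu\le z$, over its bids and their permitted levels, including 0. In particular, excess goods can be discarded for free.

Let $\gamma=\varepsilon/4$ and $Q=2n/\gamma$. A *reserve* is a vector $r\le T$ in which each coordinate is 0 or $(1+\gamma)^t$ for an integer $t\ge0$. A *grid bundle* for $r$ has its $j$-th coordinate in $\{0,r_j/Q,2r_j/Q,\dots,r_j\}$ for every $j$. The range $\mathcal R$ consists of the allocations with at most $k_{\max}$ nonzero bundles such that, for some reserve $r$:

- at most $K$ *exceptional* bidders receive arbitrary bundles, of total at most $T-r$;
- all other bidders receive grid bundles, of total at most $r$.

First, $\mathcal R$ contains a good allocation. Take the solution of Lemma 3, and make the low winners exceptional. Let $W$ be the total bundle of the other winners. Each $W_j$ is 0 or at least 1, so some reserve satisfies $W/(1+\gamma)\le r\le W$. The low winners use at most $T-W\le T-r$.

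Divide the levels of the other winners by $(1+\gamma)^2$. This is permitted because $(1+\gamma)^2\le1+\delta/3$, and it loses at most a $2\gamma$ fraction of the value. Then round their bundles up to the grid. Their total is at most $r/(1+\gamma)+\gamma r/2\le r$, as required.

Second, the best allocation in $\mathcal R$ can be found exactly. We may assume that each exceptional bidder receives precisely $xu$ for one of its bids and a level $x\ge1$. Enumerate the $(L/\varepsilon)^{O(d)}$ reserves, and the $O(m^K)$ sets of at most $K$ bids from distinct bidders. The best levels for these bids are given by a linear program. The remaining bidders are handled one at a time by dynamic programming. The state is the number of nonzero bundles and the total grid bundle used so far, so there are at most $(n+1)(Q+1)^d$ states per stage.

Finally, $\mathcal R$ depends only on $n,T,k_{\max},\delta$ and $\varepsilon$. Charge each bidder the maximum welfare that the others could obtain in $\mathcal R$, minus the welfare they do obtain. These are VCG payments over a fixed range, so truthful bidding is a dominant strategy [13]. They require $n$ further runs. We have proved the following theorem.

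**Theorem 1.** *For $\delta$-wide bids and $\varepsilon\le\delta/2$, a $(1+\varepsilon)$-approximation of IBP (max) can be computed deterministically in time $m^{K+O(d)}(L/\varepsilon)^{O(d)}$. With free disposal, a truthful mechanism achieves the same guarantee in the same time, even when bundles, values and intervals are all private.*

## 4 An Approximation Scheme for IBP (min)

In procurement, rounding is paid for by raising levels. The troublesome winners are now those at the right end of their intervals, and there may be many of them. We use Lemma 2 to show that they need only form few different sets.

**Normalization.** Assume that $T\ne0$ and that the instance is feasible. By trying powers of two, we know a number $C$ with $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$. Discard the bids with $v_i>C$, and replace each remaining $b_i$ by $\min\{b_i,2C/v_i\}$. This preserves both the optimum and $\delta$-wideness.

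Next, multiply $(u_i,v_i)$ by $b_i$ and divide all costs by $C$. The permitted positive levels become $[1/b_i,1]\supseteq[1-\delta/2,1]$. We now have $v_i\le2$ and $\frac12\le\mathrm{OPT}\le1$, so an additive error of $O(\varepsilon)$ suffices.

A bid is *cheap* if $v_i\le\varepsilon/d$, and *expensive* otherwise. Let $\gamma=\varepsilon/(4d)$. A winner is *full* if its level is 1, and *loose* if its level is at most $1-\gamma$.

**Irreducible sets.** An *exchange* is a pair of sets $\emptyset\ne R\subseteq S$ of expensive bids, with $|S|\le K$, for which there are levels $z_i\in[1-\delta/2,1-\gamma]$ satisfying

$$\sum_Sz_iu_i\ge\sum_Ru_i,\qquad\sum_Sz_iv_i\le\sum_Rv_i+\varepsilon^2/d .$$

This condition can be tested by linear programming. For a set $B$ of expensive bids, call $X\subseteq B$ *irreducible in $B$* if no exchange has $S\subseteq B$ and $X\cap S=R$.

**Lemma 4.** *At most $(m+1)^K$ sets are irreducible in $B$, and they can be listed in time $m^{O(K)}(L/\varepsilon)^{O(1)}$.*

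*Proof.* Let $I\subseteq B$ have $K$ elements. Apply Lemma 2 with $q=1-\delta/4$, $\beta=\delta/8$ and $\eta=\varepsilon^2/d$. Its hypothesis holds for large $c$, because $\|v\|\le2\sqrt K$ and $1/\delta\le1/\varepsilon$. Put $z_i=q-\theta_i$ on $R$ and $z_i=q$ on $S\setminus R$. Since $\gamma\le\delta/8$, the inequalities (1) show that $(R,S)$ is an exchange. Hence no irreducible $X$ has $X\cap I=R$.

So the irreducible sets shatter no set of size $K$. By the Sauer–Shelah lemma [14, 15], such a family has at most $\sum_{i<K}\binom mi\le(m+1)^K$ members.

If $X$ is irreducible in $B$ and $B'\subseteq B$, then $X\cap B'$ is irreducible in $B'$. We can therefore add the elements of $B$ one at a time. At each step we extend every listed set in both ways, and test the results against all $m^{O(K)}$ pairs $(R,S)$. The counting bound applies at every step. $\square$

**The algorithm.** Enumerate all vectors $\mu$ in which each $\mu_j$ is 0 or the $j$-th coordinate of some expensive bundle. For each $\mu$, let $B$ be the set of expensive bids with $u_i\not\le\mu$, and proceed as follows.

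1. List the sets $X$ that are irreducible in $B$. For a given $X$, its bids get level 1 and the rest of $B$ gets level 0.
2. For the expensive bids outside $B$, allow only permitted levels that are multiples of $1/Q$, where $Q=m/\gamma$. Credit each bid with its supplied bundle, rounded down in every coordinate $j$ to a multiple of $\mu_j/Q$. (If $\mu_j=0$, these bids supply none of good $j$.) By dynamic programming, find the cheapest assignment for each of the at most $(mQ+1)^d$ credited totals.
3. For every combination of results from steps 1 and 2, cover the remaining demand with cheap bids, if possible. To do so, take an optimal vertex of the linear program with levels in $[0,1]$, and raise its fractional levels to 1.

Return the cheapest solution found. All solutions produced are feasible.

**Analysis.** Take the expensive part of an optimal solution, and raise all levels in $(1-\gamma,1)$ to 1. This costs $O(\gamma)$. Every winner in this part is now full or loose, and at most $2d/\varepsilon$ are full.

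While some exchange has all of $R$ full and all of $S\setminus R$ at level 0, give $S$ the levels $z_i$. The supply does not decrease, the bids in $S$ become loose, and the number of full winners drops. The total added cost is therefore at most $2\varepsilon$.

Now let $\mu_j$ be the largest $u_{ij}$ over the loose winners, or 0 if there are none. The corresponding set $B$ contains no loose winner. So the full winners in $B$ form an irreducible set, which appears in step 1.

Choose at most $d$ loose winners that attain the maxima $\mu_j$, and raise each by $\gamma$. This adds at least $\gamma\mu$ to the supply and at most $2d\gamma$ to the cost. Round the levels outside $B$ up to multiples of $1/Q$, at cost at most $2\gamma$. Crediting loses at most $m\mu/Q=\gamma\mu$, which is no more than was just added.

Hence steps 1 and 2 produce a combination that supplies at least as much as the expensive part of the optimum, and costs at most $O(\varepsilon)$ more. For this combination, the cheap part of the optimum is feasible for the linear program in step 3. By Fact 1, rounding adds at most $\varepsilon$. This proves our second theorem.

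**Theorem 2.** *For $\delta$-wide bids, one per supplier, and $\varepsilon\le\delta/2$, a $(1+\varepsilon)$-approximation of IBP (min) can be computed deterministically in time $m^{O(K)}(L/\varepsilon)^{O(d)}$.*

## 5 Reductions between IBP and k-SUM

In $k$-SUM we are given $k$ lists of at most $m$ integers of $L$ bits. We ask whether one number can be taken from each list so that the sum is 0. In this section $k,d,\delta,\varepsilon$ are constants. The *exponent* of a problem is the infimum of all $\alpha$ for which it can be solved in time $m^\alpha L^{O(1)}$.

Let $\sigma(k)$ be the exponent of $k$-SUM. It is nondecreasing in $k$. A subset sum instance with $n$ items reduces to $k$-SUM by splitting the items into $k$ groups and listing the subset sums of each. Hence $\sigma(k)=\Omega(k)$, unless subset sum can be solved in time $2^{an}L^{O(1)}$ for every $a>0$. The reductions below use no complexity assumption.

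### 5.1 From k-SUM to IBP

Consider rational pairs $(u_i,v_i)$ with $u_i\ge0$, $u_{i1}>0$ and $v_i>0$, and with totals $U$ and $V$. Allow the levels $\{0\}\cup[1,1+\delta]$. Call the family *rigid* if, for every level vector $x$ with a zero coordinate,

$$\sum x_iu_i\le U\quad\Longrightarrow\quad\sum x_iv_i<V-\tfrac12 .$$

These level vectors form a compact set. So a rigid family has a *margin* $\kappa>0$ such that, for the same vectors, $\sum x_iu_i\le U+\kappa\mathbf 1$ implies $\sum x_iv_i\le V-\frac12-\kappa$.

**Lemma 5.** *For all $h,k\ge1$, there is a rigid family on $h$ goods with $2^{h-1}k$ members and total value less than $2^{h-1}e^{2\delta k}/(2\delta)$.*

*Proof.* For $h=1$, take $v_t=(1+2\delta)^{k-t}$ and $u_t=(8V)^{-t}$ for $t=1,\dots,k$. Then $V<e^{2\delta k}/(2\delta)$. Suppose that $\sum x_iu_i\le U$, and let $t$ be the first index with $x_t=0$.

For $i<t$ we have $(x_i-1)u_i\le\sum_{j\ge t}u_j\le2u_t$, so $x_i-1\le1/(4V)$. The earlier members thus gain at most $\frac14$ in total. The later members gain at most $\delta\sum_{j>t}v_j=(v_t-1)/2$. The value is therefore at most $V+\frac14-(v_t+1)/2\le V-\frac34$.

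One more good lets us double a rigid family. Take a first copy $((u_i,0),v_i)$ and a second copy $((\xi u_i,v_i),v_i)$. Here $\xi>0$ is rational, and so small that $\xi U\le\kappa\mathbf1$ and $\xi U_1\sum_iv_i/u_{i1}<\kappa$. The new good limits the value of the second copy to $V$.

If the first copy has a zero level, then its value is at most $V-\frac12-\kappa$, because it uses at most $(1+\xi)U$.

Otherwise the first copy uses at least $U$. The second copy then has a zero level and uses at most $\xi U$ of the old goods, so its value is at most $V-\frac12-\kappa$. In the first copy $(x_i-1)u_{i1}\le\xi U_1$, so its value is less than $V+\kappa$. In both cases the total is less than $2V-\frac12$. $\square$

Let $d\ge2$ and $\varepsilon\le(\delta/2^d)^2$. Apply Lemma 5 with $h=d-1$ and $k=\lfloor\ln(4/\varepsilon)/(4\delta)\rfloor\ge1$. The family has total value $V<1/(4\varepsilon)$, and its size is at least

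$$k_0=\lceil2^{d-5}\delta^{-1}\ln(1/\varepsilon)\rceil .$$

Pad a given $k_0$-SUM instance with lists $\{0\}$, so that there is one list per member. As in [12], we encode each number with opposite signs in two goods. For every $a$ in list $i$, bidder $i$ submits a bid with

$$\text{bundle }(u_i-\zeta a\,e_1,\ v_i+\zeta a),\qquad\text{value }v_i+\zeta a,\qquad b=1+\delta .$$

The supply is $T=(U,V)$, and $k_{\max}=n$. Choose $\zeta>0$ so that every $\zeta|a|$ is below a small constant. The constant is chosen so that all perturbed entries stay positive, and so that the perturbation changes any total by at most $\kappa$. After clearing denominators, all numbers have $O(L)$ bits.

A zero-sum choice gives a solution of value $V$. Conversely, suppose that every bidder wins. All levels are at least 1, so good 1 forces $\sum a\ge0$ and good $d$ forces $\sum a\le0$. If instead some bidder loses, rigidity bounds the value by $V-\frac12<(1-\varepsilon)V$. A $(1+\varepsilon)$-approximation therefore decides the instance.

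If all lists are $\{0\}$, then every solution of value at least $(1-\varepsilon)\mathrm{OPT}$ has at least $k_0$ winners at level exactly 1. So Lemma 3 is unconditionally tight in this range of parameters, up to a factor $O(d^9)$.

### 5.2 From IBP to k-SUM

Take the solution of Lemma 3, and round the levels of its low winners down to multiples of $\varepsilon$. They remain at least 1, and at most an $\varepsilon$ fraction of the value is lost.

Hash the bidders into $2K^2/\varepsilon$ classes, using a universal family of $O(m^2)$ functions [4]. Two low winners share a class with probability at most $\frac14$. The other winners that share a class with a low winner carry at most an $\varepsilon/2$ fraction of the value in expectation. By Markov's inequality, some function separates the low winners and lets us drop those other winners at a relative loss of $\varepsilon$.

Enumerate the hash function, the $k\le\min\{K,k_{\max}\}$ classes of the low winners, and the reserve $r$. Treat the bidders outside these classes by the dynamic program of Section 3, with at most $k_{\max}-k$ winners.

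It remains to take one bid and one of $O(1)$ levels from each chosen class, maximizing value within the supply $T-r$. Use binary search on the value, and replace values by their differences from a common upper bound. After scaling, this leaves $d+1$ inequalities of the form $a_1+\dots+a_k\le t$ in nonnegative integers, where $a_i$ is determined by the choice in class $i$.

We turn inequalities into equations by a known device [16, 2]. Put

$$e_h=\lfloor t/2^h\rfloor-\sum_i\lceil a_i/2^h\rceil .$$

If some $e_h\ge0$, then the inequality holds. Conversely, suppose that $e_0\ge0$, and take the least $h$ with $e_h\le k$. Then $h=O(L)$. If $h>0$, then $k+1\le e_{h-1}\le2e_h+k+1$, so $e_h\ge0$. Thus the inequality holds exactly when $e_h\in\{0,\dots,k\}$ for some $h=O(L)$.

Enumerate $h$ and $e_h$ for each inequality, and write the $d+1$ resulting equations in separate blocks of digits. This gives $L^{O(d)}$ instances of $k$-SUM with lists of length $O(m)$. Witnesses are recovered by repeatedly halving the lists. Together with Section 5.1, this proves the following.

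**Theorem 3.** *Let $d\ge2$ and $\varepsilon\le(\delta/2^d)^2$. The exponent $\alpha$ of $(1+\varepsilon)$-approximating IBP (max) with $\delta$-wide XOR bids satisfies*

$$\sigma(k_0)\le\alpha\le\sigma(K)+O(d),$$

*where $k_0=\lceil2^{d-5}\delta^{-1}\ln(1/\varepsilon)\rceil$ and $K=O(d^9k_0)$.*

In particular, suppose that subset sum requires exponential time in the sense above. Then there is no FPTAS even for two goods, and the exponent in Theorem 1 is optimal in this range up to a factor $O(d^9)$.

### 5.3 One Bid per Bidder

XOR bids are not the source of the hardness. Take two goods and an instance of $k$-SUM. For each $a$ in list $t$, create a bidder of *type* $t$ with

$$\text{bundle }\big(1+\zeta a,\ (2D)^{-t}-\zeta a\big)\qquad\text{and value }1+D^{-t}.$$

Let $T=(k,\sum_t(2D)^{-t})$ and $V=\sum_t(1+D^{-t})$. For IBP (max), use $D=4k$ and levels $[1,\frac32]$. For IBP (min), use $D=13$ and levels $[\frac23,1]$. Up to scaling, both kinds of bids are $\frac12$-wide.

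A zero-sum choice has objective value $V$. Call a type *bad* if it has no winner (max), or at least two winners (min). If a feasible solution has no bad type, then adding the two constraints shows that each type has exactly one winner, at level 1. Both constraints are then tight, so $\sum a=0$.

Otherwise, let $t$ be the first bad type, and let $1+Y_i$ be the total level of type $i$. The objective value minus $V$ equals

$$\sum_iY_i+2^{t-1}\sum_iY_i(2D)^{-i}+\sum_iY_iD^{-i}(1-2^{t-i-1}).$$

First suppose that $\zeta=0$.

- For IBP (max), the first two sums are nonpositive, and so are the terms $i<t$ of the third. The remaining terms total at most $-D^{-t}/2+kD^{-t-1}=-D^{-t}/4$.
- For IBP (min), the same sums and terms are nonnegative. Since $Y_t\ge\frac13$ and $Y_i\ge-1$, the remaining terms total at least $D^{-t}/6-D^{-t}/12=D^{-t}/12$.

A solution of total level above $4k$ is infeasible (max) or costs more than $2V$ (min). For all other solutions, keeping every $\zeta|a|$ below a small constant preserves half of these gaps. The relative gap is thus $\Omega(D^{-k}/k)$, which gives the following.

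**Theorem 4.** *Consider two goods, $\frac12$-wide bids, one bid per bidder, and sufficiently small $\varepsilon$. The exponent of $(1+\varepsilon)$-approximation is at least $\sigma(k)$, where $k=\Omega(\log(1/\varepsilon))$ for IBP (min) and $k=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ for IBP (max).*

## 6 Application to Uniform-Price Auctions

With several goods, the uniform-price rule of [10] asks for a single price vector $p\ge0$. A winner at level $x$ pays, or is paid, $x\langle p,u\rangle$. In a forward auction, only bids with $\langle p,u\rangle\le v$ may win, and revenue is maximized. In procurement, only bids with $\langle p,u\rangle\ge v$ may win, and the total payment is minimized. As in [10], an eligible bid may be rejected. The auctioneer chooses both prices and levels.

We may assume that the optimum is positive, and then it is at least 1. Let $N=\sum_ib_i\sum_ju_{ij}$, and let $v_{\max}$ be the largest value. We may also assume that $p_j\le v_{\max}$ for all $j$. In a forward auction this is forced for every good that is sold, and unsold goods can have price 0. In procurement, capping prices at $v_{\max}$ preserves eligibility, because bundles are integral.

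Round each optimal price to the grid consisting of 0 and the numbers $(\varepsilon/N)(1+\varepsilon)^t$, $t=0,1,\dots$. Round down in a forward auction and up in procurement. The winners stay eligible. The objective changes by at most a factor $1+\varepsilon$ and an additive $\varepsilon$.

There are $O((L+\log(md))/\varepsilon)$ candidate prices per good. For each candidate vector $p$, keep the eligible bids with $\langle p,u\rangle>0$, replace $v$ by $\langle p,u\rangle$, and apply Theorem 1 or Theorem 2.

**Corollary 1.** *For $\delta$-wide bids on $d$ divisible goods and $\varepsilon\le\delta/2$, uniform-price clearing can be approximated within $1+\varepsilon$ in time $m^{O(K)}(L/\varepsilon)^{O(d)}$. This holds for forward auctions with XOR bids and at most $k_{\max}$ winners, and for procurement with one bid per supplier.*

The search over prices does not change the exponent of $m$. Moreover, in Section 5.1 the value of every bid equals the last coordinate of its bundle. The price vector $(0,\dots,0,1)$ therefore collects the full value of any solution, and no admissible prices collect more.

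**Corollary 2.** *Under its hypotheses, Theorem 3 also holds for revenue maximization in forward uniform-price auctions.*

## 7 Concluding Remarks

For a fixed number of goods, intervals of any fixed relative width reduce the exponent of approximate clearing from linear to logarithmic in $1/\varepsilon$. The gain is asymptotic. Our constants are large, and $K$ is below $d/\varepsilon$ only when $\varepsilon$ is small compared with $\delta2^{-d}$.

The lower limit on the number of winners that is allowed in [10] cannot be added to IBP (max) unless P = NP. Take bundles $(A+a_i,A-a_i)$, with $A$ large, and supply $(kA+t,kA-t)$. A solution with at least $k$ winners exists exactly when $k$ of the $a_i$ sum to $t$.

Three questions remain open. The first is the correct polynomial factor in $d$ in Lemma 3. The second is whether the factor $\log\log(1/\varepsilon)$ in Theorem 4 reflects a real advantage of single bids in forward auctions. The third is whether the factor $2^d$ is also necessary in procurement.
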